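# Beating the Backstepping Settling Time of Congested Traffic with a Shock: Lower Bounds and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Backstepping control removes stop-and-go waves from the linearized Aw–Rascle–Zhang (ARZ) model in time $t_f=L/\lambda_1+L/\lambda_2$, where $L$ is the road length, $\lambda_1$ the vehicle speed and $\lambda_2$ the congestion wave speed. This time is minimal for the linearization, and neural operator controllers are trained to imitate the law that attains it. This paper asks whether any outlet control can do better on the nonlinear model. We consider small smooth initial perturbations, constant inflow, a congested inlet and vacuum-free entropy solutions, with no smallness assumption on the control. For the Greenshields diagram with exponent $\gamma$, we prove that $t_f$ is minimal for all road lengths and relaxation times if and only if $\lambda_2\ge\gamma\lambda_1$. For any smooth diagram with strictly concave flow, we compute the minimal time up to an error $O(\eta^{3/2})$ when a small number $\eta$ of extra vehicles may be stored on the road. Below an explicit critical length, a braking pulse that creates a shock beats $t_f$. Above that length, no control with small storage does. For $\gamma=1$, near capacity and with slow relaxation, the saving can approach one third without exceeding the jam density. If higher densities are allowed, $t_f$ can be beaten by any factor. The lower bound shows that $t_f$ is optimal in the nominal and NGSIM-calibrated settings of Zhang, Zhong and Yu (2024).

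**Keywords:** Freeway traffic control; ARZ model; Minimal control time; Entropy solutions; Backstepping

## 1. Introduction

A freeway controller should remove a disturbance quickly. An actuator at the outlet has to send a wave upstream to the inlet, and then wait for the last disturbed vehicle to leave. At equilibrium speeds these two trips take

$$t_f=T_1+T_2,\qquad T_1=L/\lambda_1,\qquad T_2=L/\lambda_2 .$$

In nonlinear traffic, however, the actuator also changes the speed of the waves. We determine when this makes it possible to settle before $t_f$.

### 1.1 Settling times in freeway traffic control

**Backstepping and neural operators.** Yu and Krstic (2019) designed a backstepping law that brings the linearized ARZ model (Aw and Rascle, 2000; Zhang, 2002) to rest at time $t_f$. Building on Bhan et al. (2023), Zhang, Zhong and Yu (2024) approximate its kernels, or the law itself, by neural operators. They take the time $t_f$ of their Lemma 1 as the baseline and give stability estimates that deteriorate with the approximation error. Better training brings such a controller closer to backstepping. It leaves open whether a different controller could be faster.

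**Minimal control time.** For linear $2\times2$ systems with nonzero reflection at the uncontrolled end, $t_f$ is minimal (Coron et al., 2013; Hu and Olive, 2020, Remark 1.9; see also the survey of Hu and Olive, 2026). For quasilinear systems, every longer time suffices for small classical solutions (Li, 2010). Finite-time feedbacks were given by Coron and Nguyen (2020) and Strecker et al. (2021). These works do not use shocks.

### 1.2 Boundary control with shocks

The controllability of entropy solutions of systems was studied by Bressan and Coclite (2002) and Ancona and Coclite (2005). Li and Yu (2017) recover the classical one-sided control time for small BV solutions of a class of conservation laws. The preprint arXiv:2612.50524 contains exact control times between constant states of a scalar law. For the ARZ model, Cao et al. (2026) stabilize a moving shock.

Leaving an equilibrium on purpose is the idea of the return method (Coron, 2007). Horsin (1998) and Glass (2007) used it with shocks to obtain controllability. We use a shock to shorten the control time, and we prove a matching lower bound. We know of no earlier result of either kind for this problem.

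**Table 1.** Results on the settling time.

| Reference | Model | Controls | Result |
|---|---|---|---|
| Yu and Krstic (2019) | Linearized ARZ | Backstepping | $t_f$ is attained |
| Zhang et al. (2024) | ARZ, linearized design | Neural operators | Exponential or practical stability |
| Hu and Olive (2020) | Linear, nonzero reflection | Arbitrary | $t_f$ is minimal |
| Li (2010) | Quasilinear, classical | Small | Every $T>t_f$ suffices |
| This paper | Nonlinear ARZ, with shocks | Any amplitude | Sharp conditions for beating $t_f$ |

### 1.3 Contributions

All results concern small $C^1$ initial perturbations and the entropy solutions of Definition 1.

- **A lower bound for every controller.** For the Greenshields diagram, no control settles all such perturbations before $L/\lambda_1+L/\max\{\lambda_2,\gamma\lambda_1\}$. Theorem 1 also covers other concave diagrams.
- **A sharp threshold.** With a small storage budget, $t_f$ can be beaten on roads shorter than an explicit length $L_c$ and cannot be beaten on longer roads. Theorem 2 gives the exact first-order saving per stored vehicle.
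- **Large savings.** For $\gamma=1$, near capacity and with slow relaxation, the minimal time can be an arbitrarily small fraction of $t_f$. Any fraction above $2/3$ is possible below the jam density (Theorem 3).

The controls that we construct are open-loop and depend on the initial state.

Section 2 defines the control problem. Section 3 proves the three theorems. Section 4 evaluates them on numerical parameter sets, and Section 5 concludes. Two technical lemmas are proved in the appendices.

## 2. Boundary Control of the Nonlinear ARZ Model

On $0<x<L$, the density $\rho$ and speed $v$ satisfy

$$\rho_t+(\rho v)_x=0,\qquad (\rho w)_t+(\rho vw)_x=-\frac{\rho w}{\tau},\qquad w=v-V(\rho), \tag{1}$$

$$(\rho v)(0,t)=q^\star=\rho^\star v^\star,\qquad v^\star=V(\rho^\star). \tag{2}$$

We assume that $V$ is smooth on $(0,\infty)$, that $V'<0$ and $V(\rho_m)=0$, and that $Q(\rho)=\rho V(\rho)$ has $Q''<0$. The equilibrium $\rho^\star<\rho_m$ is congested:

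$$\lambda_1=v^\star>0,\qquad \lambda_2=-Q'(\rho^\star)>0 .$$

Define

$$\Lambda(\rho)=-\rho V'(\rho),\qquad \lambda=v-\Lambda(\rho)=Q'(\rho)+w,\qquad \gamma(\rho)=\frac{\rho\Lambda'(\rho)}{\Lambda(\rho)} .$$

Here $\lambda$ is the nonlinear wave speed. Since $(\rho\Lambda)'=-\rho Q''>0$, we have $\gamma(\rho)>-1$. For the Greenshields diagram $V=v_f(1-(\rho/\rho_m)^\gamma)$, the function $\gamma(\rho)$ equals the exponent $\gamma$. Put

$$\gamma^\star=\gamma(\rho^\star),\qquad \bar\gamma=\max\Big\{0,\ \sup_{\rho\ge\rho^\star}\gamma(\rho)\Big\},\qquad z=v-v^\star .$$

As a function of $(z,w)$, the wave speed satisfies $\partial_z\lambda=1+\gamma(\rho)>0$ and

$$\lambda=-\lambda_2+(1+\gamma^\star)z-\gamma^\star w+O(z^2+w^2). \tag{3}$$

The remainder vanishes for the Greenshields diagram.

### 2.1 Admissible trajectories

Label the vehicles by $n(x,t)=q^\star t-\int_0^x\rho\,d\xi$, so that vehicle $n>0$ enters at time $n/q^\star$. Let $X(n,t)$ be its position. The number of vehicles on the road is $N(t)=\int_0^L\rho\,dx$, with equilibrium value $N^\star=q^\star T_1$.

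**Definition 1.** An *admissible trajectory* on $[0,T]$ is a bounded weak solution of (1), continuous in time with values in $L^1$, with $\inf\rho>0$ and $v\ge0$, such that:

1. it has a strong trace at $x=0$, which satisfies (2);
2. for some $c_0>0$, we have $\lambda\le-c_0$ in the strip $0<x<c_0$;
3. the acceleration $X_{tt}$ is locally bounded above, in the sense of distributions, for $0<x<L$ and $0<t<T$.

Condition 2 keeps the inlet congested, so that (2) is the right number of boundary conditions. Condition 3 is Oleinik's entropy condition. It allows braking shocks and contact discontinuities. All bounds may depend on the trajectory.

No outlet condition is imposed. The outlet speed is regarded as the input, as it is in the backstepping law, which cancels the flow term in the outlet condition. A lower bound for admissible trajectories therefore applies to any control law that produces them.

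**Definition 2.** For $\eta\in(0,\infty]$, let $T^\star(\eta)$ be the infimum of the times $T$ with the following property. Every initial state that is sufficiently $C^1$-close to equilibrium, and $C^1$-compatible with (2), starts an admissible trajectory with

$$(\rho,v)(\cdot,T)\equiv(\rho^\star,v^\star),\qquad N(t)\le N^\star+\eta\quad\text{for }0\le t\le T .$$

### 2.2 Characteristics

We use the Lagrangian Hamilton–Jacobi form of the model (Aw et al., 2002; Lebacque and Khoshyaran, 2013). The quantity $e^{t/\tau}\rho w$ is conserved and moves with the vehicles. Hence $w=W(n)e^{-t/\tau}$ for a bounded function $W$, and

$$X_n+S\big(X_t-W(n)e^{-t/\tau}\big)=0,\qquad S=1/V^{-1}. \tag{4}$$

We have $S'=1/(\rho\Lambda)>0$ and $S''>0$. The flux of the same quantity through the inlet gives

$$W(q^\star t)e^{-t/\tau}=h(v(0,t)),\qquad h(v)=v-V(q^\star/v). \tag{5}$$

Here $h(v^\star)=0$, and $h'=1-\rho\Lambda/q^\star<0$ on $(0,v^\star]$, where $\rho=q^\star/v$. A slow inlet therefore admits vehicles with $w>0$.

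A *characteristic* is a solution $(t,v,x)(n)$ of

$$t'=S'(v-w),\qquad v'=-\frac{w}{\tau}t',\qquad x'=vt'-S(v-w), \tag{6}$$

with $w=W(n)e^{-t/\tau}$. Along it we set $\rho=1/S(v-w)$.

The main tool is the *lag* of a vehicle behind its equilibrium schedule,

$$d=v^\star t-\frac{n}{\rho^\star}-x=\frac1{\rho^\star}\int_0^x(\rho-\rho^\star)\,d\xi .$$

Using time as the parameter, (6) gives $\dot n=\rho\Lambda$ and

$$\dot x=\lambda,\qquad \dot z=-\frac w\tau,\qquad \dot d=-w-D(\rho), \tag{7}$$

where

$$D(\rho)=V(\rho)-v^\star+\Lambda(\rho)\frac{\rho-\rho^\star}{\rho^\star}=\frac1{\rho^\star}\int_{\rho^\star}^{\rho}|Q''(y)|(y-\rho^\star)\,dy\ \ge0 .$$

By (3), a positive $w$ speeds up an upstream wave when $\gamma^\star>0$. By (7), the total amount of $w$ that the wave meets on its way to the inlet is at most the lag with which it started.

The next lemma is a version of the backward characteristics of Dafermos (1977). Appendix A proves it for merely measurable $W$.

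**Lemma 1.** *Consider an admissible trajectory with $C^1$ initial state. Almost every interior point $P$ is the endpoint of a characteristic with final speed $v(P)$, along which $x=X(n,t)$. This characteristic starts either at the outlet, or on the initial line with the initial speed at its starting point. Along it, $v-w$ stays in a compact subset of the range of $V$ that is independent of $P$.*

## 3. Limits on the Settling Time

The constants $c,C>0$ depend on the model parameters and the time horizon, but never on the trajectory.

### 3.1 A lower bound for every controller

For small $\delta>0$, the *standing queue* of size $\delta$ is the steady state

$$\rho v\equiv q^\star,\qquad w=h(v),\qquad vw_x=-w/\tau,\qquad v(L)=v^\star-2\delta .$$

It is smooth, compatible with (2), and $O(\delta)$-close to equilibrium in $C^1$. It satisfies $z\le-2\delta$ and $w\ge c\delta$.

For an admissible trajectory starting from this state, let

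$$t_1=\sup\{t\le T:\ z(0,\cdot)\le-\delta\ \text{ a.e. on }(0,t)\}.$$

By (5), all vehicles with $n<q^\star t_1$ have $w\ge c\delta$. The labels on the road at time $T$ fill the interval $(q^\star T-N(T),\,q^\star T)$. Consequently,

$$\text{the state at time }T\text{ can be the equilibrium only if }\ T\ge t_1+T_1. \tag{8}$$

**Lemma 2.** *If $t_1<T$, there is a characteristic $\Gamma$ from a point $(L,t_0)$ to $(0,t_1)$ along which $w\ge0$ and $z\ge-\delta$, and*

$$\int_\Gamma(w+D)\,dt=\frac{N(t_0)-N^\star}{\rho^\star}\le\lambda_1t_0+C\delta. \tag{9}$$

*Proof.* By the definition of $t_1$ and the strong trace, there are points $P_k\to(0,t_1)$ as in Lemma 1 with $z(P_k)>-\delta$. The labels on the characteristic ending at $P_k$ are at most $q^\star t_1+o(1)$. Thus $w\ge0$ on it, except during a time $o(1)$. By (7), $z\ge-\delta-o(1)$ all along it.

The initial state has $z\le-2\delta$, so for large $k$ this characteristic starts at the outlet. A subsequence converges uniformly to a solution $\Gamma$ of (6) with the stated signs.

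The equality in (9) follows from (7), because $d=0$ at the inlet. The inequality follows from $N(t_0)\le N(0)+q^\star t_0$. ∎

**Theorem 1.** *Assume $\bar\gamma<\infty$, and let*

$$T<T_\flat:=\frac L{\lambda_1}+\frac{L}{\max\{\lambda_2,\bar\gamma\lambda_1\}} .$$

*For all small $\delta$, every admissible trajectory starting from the standing queue of size $\delta$ satisfies*

$$\int_0^L\big(|\rho-\rho^\star|+\rho|w|\big)(x,T)\,dx\ge c\delta. \tag{10}$$

*In particular, $T^\star(\infty)\ge T_\flat$.*

*Proof.* Suppose first that $t_1<T$. At points of $\Gamma$ with $\rho\ge\rho^\star$,

$$\Lambda(\rho)-\Lambda(\rho^\star)=\int_{\rho^\star}^\rho\gamma(y)|V'(y)|\,dy\le\bar\gamma\,(v^\star-V(\rho))=\bar\gamma\,(w-z).$$

This gives $\lambda\ge-\lambda_2+(1+\bar\gamma)z-\bar\gamma w$. At points with $\rho\le\rho^\star$, we have $\lambda=Q'(\rho)+w\ge-\lambda_2$. In both cases,

$$\lambda\ge-\lambda_2-C\delta-\bar\gamma w .$$

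Integrating along $\Gamma$ and using (9), we obtain

$$L\le\lambda_2(t_1-t_0)+\bar\gamma\lambda_1t_0+C\delta\le\max\{\lambda_2,\bar\gamma\lambda_1\}\,t_1+C\delta .$$

Hence the number of vehicles with $n<q^\star t_1$ that are on the road at time $T$ is at least

$$N(T)-q^\star(T-t_1)\ge N(T)-N^\star+q^\star(T_\flat-T-C\delta).$$

If instead $t_1=T$, that number is $N(T)$. In both cases, either $|N(T)-N^\star|\ge c$ or at least $c$ vehicles have $w\ge c\delta$. This proves (10). ∎

**Remark 1.** If $\rho\le\rho_m$, the integral in (10) is at most $C$ times the $L^2$ distance from equilibrium. A fixed fraction of the initial deviation then remains at time $T$, however accurately a controller has been trained.

### 3.2 The brake-and-release control

We now construct trajectories from an arbitrary small compatible initial state. Its size is always the last parameter to be chosen.

We use the following standard result (Li and Jin, 2001; Li, 2010, Chapter 2). On any fixed time horizon, compatible initial and boundary data that are small enough in $C^1$ produce a $C^1$ solution, whose distance from equilibrium tends to zero with the data. Take such a solution for some small outlet speed. Denote its vehicle positions by $X^0$ and its uniform distance from equilibrium by $\delta$.

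Fix a braking speed $0<v_0<v^\star$ and a small $e>0$. We prescribe vehicle motions at or beyond the outlet, and take the resulting trace at $x=L$ as the input.

1. **Brake.** The *leader* is the vehicle at $x=L$ at time $0$. Give it the path $x=L+v_0t$. The characteristics issued from this path with $v=v_0$, for $t$ in a large interval around $0$, form the *slow family*.

2. **Release.** Choose a vehicle $n_b$ and a time $t_0$. For $n\ge n_b$, replace the slow characteristics that meet this vehicle after $t_0$ by a *fan*. The fan issues from the vehicle's position at time $t_0$, with all speeds from its current speed up to $v^\star+e$. The slow family and the fan define a function $X^1$. Each vehicle follows $X^0$ until it meets $X^1$ in a shock, and then follows $X^1$. Let $n_s$ be the label at which the shock reaches the inlet. For $n\le n_s$, the function $W$ is that of $X^0$.

3. **Admit.** For $n>n_s$, determine $W$ from (5), using the speed of $X^1$ at the inlet. Stop at the first label $n_1=q^\star t_1$ at which that speed equals $v^\star$. Let $\Gamma$ be the member of the fan through $(0,t_1)$.

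4. **Finish.** For $n\ge n_1$, set $W=0$ and $X=v^\star(t-n/q^\star)$. Issue characteristics with $v=v^\star$ from vehicle $n_1$ at all times $t\ge t_1$, and follow them back to the label $n_b$. They replace $X^1$ after $\Gamma$.

The last step is a sideways construction, as in Li (2010) and Strecker et al. (2021). We use two regimes.

- **(a) Short pulse.** The time $t_0$ is small, $v_0=v^\star\sqrt{t_0/\tau}$, and $n_b$ is the leader.
- **(b) Long pulse.** The diagram is Greenshields with $\gamma=1$, the speed $v_0$ is fixed, and $\tau$ is large. We take $n_b=n_s$, and $t_0$ is the time at which this vehicle reaches the outlet.

**Lemma 3.** *In both regimes, for sufficiently small $\delta$, the construction gives an admissible trajectory that is at equilibrium from time $t_1+T_1$ on. It satisfies $v>0$, $\lambda<0$ and $w\ge-C\delta$.*

*In regime (a), with constants independent of $t_0$,*

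$$|w|\le C\sqrt{t_0},\qquad z\le C\sqrt{t_0},\qquad \rho<\rho_m,\qquad n_s/q^\star=T_2+O(\sqrt{t_0}).$$

*In regime (b), $t_1$ and $W$ stay bounded as $\tau\to\infty$. Thus $v$ is constant along characteristics, and $w$ along vehicles, up to $O(1/\tau)$.*

The proof is in Appendix B.

### 3.3 The sharp threshold

Define

$$L_c=\frac{\tau\lambda_2(\gamma^\star\lambda_1-\lambda_2)}{(1+\gamma^\star)\lambda_1},\qquad \chi=\frac{\lambda_1}{\lambda_2}\Big(\gamma^\star-\frac{(1+\gamma^\star)T_2}{\tau}\Big)-1=\frac{(1+\gamma^\star)\lambda_1}{\tau\lambda_2^2}(L_c-L).$$

**Theorem 2.** *As $\eta\downarrow0$,*

$$T^\star(\eta)=t_f-\max\{\chi,0\}\,\frac{\eta}{q^\star}+O(\eta^{3/2}). \tag{11}$$

*If $L<L_c$, then $T^\star(\eta)<t_f$ for every $\eta>0$. If $L>L_c$, then $T^\star(\eta)=t_f$ for all sufficiently small $\eta$.*

*The trajectories used for the upper bound satisfy $0<\rho<\rho_m$. Their $L^2$ distance from equilibrium tends to zero with $\eta$, uniformly in time.*

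On a road shorter than $L_c$, each stored vehicle therefore saves $\chi$ time headways, to first order, and no control does better.

*Proof of the lower bound.* Start from a standing queue of size $\delta\le\eta$. Suppose that equilibrium is reached at a time $T\le t_f$, with $N\le N^\star+\eta$ throughout.

We first bound the inlet speed. Let $P=(x,t)$ be a point as in Lemma 1 with $x<\delta$ and $t<t_1$. Then $w\ge0$ on its characteristic, and $d(P)\ge-\delta$.

If this characteristic starts on the initial line, (7) gives $\int w\,dt\le C\delta$. Hence $z(P)\ge-C\delta$.

If it starts at the outlet, (7) gives $\int(w+D)\,dt\le C\eta$. Splitting the integral of $|Q''|$ at $\rho^\star+\sqrt\eta$ shows that

$$-\lambda\le-Q'(\rho)\le\lambda_2+C\sqrt\eta+\rho^\star D(\rho)/\sqrt\eta .$$

The characteristic therefore lasts at least $T_2-C\sqrt\eta$, and so $t\ge T_2-C\sqrt\eta$. At some time on it we have $w+D\le C\eta$, and at that time $|z|\le C\sqrt\eta$. Since $z$ varies by at most $C\eta$, the bound $|z|\le C\sqrt\eta$ holds along the whole characteristic. The same argument applies to the characteristic $\Gamma$ of Lemma 2.

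Now let $x\to0$ and use (5). All vehicles with $n<q^\star t_1$ have $w\le C\sqrt\eta$. Those among them with $n<q^\star(T_2-C\sqrt\eta)$ have $w\le C\delta$. On $\Gamma$ we have $n\le q^\star t$, so

$$0\le w\le C\sqrt\eta,\qquad -\delta\le z\le C\sqrt\eta,\qquad w\le C\delta\ \text{ for }t<T_2-C\sqrt\eta .$$

Put $A=\int_\Gamma w\,dt$. By (7), $z(t)+\delta\ge\tau^{-1}\int_t^{t_1}w$. Hence

$$\int_\Gamma(z+\delta)\,dt\ge\frac1\tau\int_\Gamma(t-t_0)w\,dt\ge\frac{T_2-C\sqrt\eta-t_0}{\tau}A-C\delta .$$

Expansion (3) gives

$$\lambda\ge-\lambda_2+(1+\gamma^\star-C\sqrt\eta)(z+\delta)-(\gamma^\star+C\sqrt\eta)w-C\delta .$$

By (9), $A\le\eta/\rho^\star$ and $\lambda_1t_0\ge A-C\delta$. Integrating $\lambda$ along $\Gamma$, we find

$$\begin{aligned}\lambda_2t_1-L&\ge(\lambda_2-C\eta)t_0+\Big(\frac{(1+\gamma^\star)T_2}{\tau}-\gamma^\star-C\sqrt\eta\Big)A-C\delta\\ &\ge-\frac{\lambda_2}{\lambda_1}(\chi+C\sqrt\eta)A-C\delta .\end{aligned}$$

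Use (8) and $0\le A\le\eta/\rho^\star$, and let $\delta\to0$. This yields

$$T^\star(\eta)\ge t_f-\max\{\chi+C\sqrt\eta,\,0\}\,\eta/q^\star. \tag{12}$$

*Proof of the upper bound.* Use regime (a) with $t_0=\eta/q^\star$, and take $\delta\le t_0^2$ sufficiently small. The characteristic $\Gamma$ of Step 3 starts at $x=L+v_0t_0$ with lag $(v^\star-v_0)t_0+O(\delta)$. By (7),

$$\int_\Gamma(w+D)\,dt=\lambda_1t_0+O(t_0^{3/2}).$$

Since $w\ge-C\delta$, we obtain $\int_\Gamma|w|\,dt=O(t_0)$. Since $z(t_1)=0$, we obtain $z=O(t_0)$ on $\Gamma$. Lemma 3 then gives $\int_\Gamma(w^2+z^2)\,dt=O(t_0^{3/2})$. As $D=O(w^2+z^2)$,

$$\int_\Gamma w\,dt=\lambda_1t_0+O(t_0^{3/2}).$$

A first integration of (3) gives $t_1=T_2+O(t_0)$, and so $n_1-n_s=O(\sqrt{t_0})$. Thus $w=O(\delta)$ on $\Gamma$, except during a final interval of length $O(\sqrt{t_0})$. It follows that

$$\int_\Gamma z\,dt=\frac1\tau\int_\Gamma(t-t_0)w\,dt=\frac{T_2}{\tau}\lambda_1t_0+O(t_0^{3/2}).$$

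Integrating (3) again gives

$$t_1=T_2-\chi t_0+O(t_0^{3/2}).$$

It remains to check the storage. Before the shock, $d=O(\delta)$. The slow and fan characteristics start with $d\le(v^\star-v_0)t_0+O(\delta)$, and they satisfy $\dot d\le C\delta$. After $\Gamma$ we have $z\ge-C\delta$ by (7), so the lag of each vehicle grows at rate at most $C\delta$. For small $\delta$ we conclude that

$$N(t)-N^\star=\rho^\star d(L,t)\le q^\star t_0=\eta .$$

Therefore $T^\star(\eta)\le t_f-\chi\eta/q^\star+C\eta^{3/2}$. Since $T^\star$ is nonincreasing, letting the budget tend to zero also gives $T^\star(\eta)\le t_f$ for every $\eta$. Together with (12), these bounds prove all the assertions about $T^\star$.

Finally, Lemma 3 gives $\rho^\star-C\sqrt\eta\le\rho<\rho_m$, while $\int_0^L(\rho-\rho^\star)\,dx\le\eta$. Hence $\rho-\rho^\star$ tends to zero in $L^2$, and so does $z=w+V(\rho)-v^\star$. ∎

**Corollary 1.** *If $\bar\gamma\lambda_1\le\lambda_2$, then $T^\star(\infty)=t_f$. For the Greenshields diagram, $T^\star(\infty)=t_f$ for all $L$ and $\tau$ if and only if*

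$$\lambda_2\ge\gamma\lambda_1,\qquad\text{equivalently}\qquad \Big(\frac{\rho^\star}{\rho_m}\Big)^{\gamma}\ge\frac{1+\gamma}{1+2\gamma}.$$

*Proof.* The first assertion follows from Theorem 1 and the bound $T^\star\le t_f$. If $\lambda_2<\gamma\lambda_1$, then $L_c>0$, and Theorem 2 applies on shorter roads. ∎

### 3.4 Large savings near capacity

**Theorem 3.** *Take the Greenshields diagram with $\gamma=1$, and fix $v_f$, $\rho_m$ and $L$. For every $\mu>0$ there are a congested equilibrium $\rho^\star$ and a finite $\tau$ such that $T^\star(\infty)\le\mu t_f$. If $\mu>2/3$, this can be achieved by trajectories with $0<\rho<\rho_m$.*

*Proof.* Use regime (b), and put $w_0=h(v_0)$. Below, $o(1)$ refers to the limit $\delta\to0$ followed by $\tau\to\infty$. Here $\lambda=-\lambda_2+2z-w$ exactly.

The shock moves upstream at speed $\lambda_2+v^\star-v_0+o(1)$, so

$$t_0=\frac{L}{\lambda_2+v^\star-v_0}+\frac L{v_0}+o(1).$$

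Let $t_h$ be the time at which the first member of the fan reaches the inlet. The vehicles with $n_s<n<q^\star t_h$ enter on slow characteristics, so they have $w=w_0+o(1)$. Until time $t_h$, the fan meets only these vehicles on the road. Hence

$$t_h=t_0+L/a+o(1),\qquad a=\lambda_2+2(v^\star-v_0)+w_0 .$$

Along $\Gamma$ we have $z=o(1)$. Until $t_h$, it moves upstream at speed $\lambda_2+w_0+o(1)$, and it is then at $x=2L(v^\star-v_0)/a+o(1)$. Afterwards its speed is at least $\lambda_2-o(1)$. Therefore

$$t_1+T_1\le T_1+t_0+\frac La+\frac{2(v^\star-v_0)}{a}\,T_2+o(1). \tag{13}$$

Put $v_c=v_f/2$, fix $v_0<v_c$, and let $\rho^\star\downarrow\rho_m/2$. Then $T_2\to\infty$, while the first three terms in (13) stay bounded. Also $v^\star\to v_c$ and $w_0\to(v_c-v_0)^2/v_0$, so

$$\frac{2(v^\star-v_0)}a\longrightarrow\frac{2v_0}{v_c+v_0}.$$

This limit is smaller than $\mu$ when $v_0$ is small. We choose $v_0$, then $\rho^\star$, then $\tau$, and finally $\delta$.

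For $v_0=v_c/2$ the limit is $2/3$, and $q^\star/v_0<\rho_m$. Moreover,

$$V(\rho)=v-w\ge v_0-w_0-o(1)=V(q^\star/v_0)-o(1)>0 .$$

Thus $\rho<\rho_m$. ∎

## 4. Examples

The following values are evaluations of the formulas above. No simulation is used.

**Nominal setting.** Zhang, Zhong and Yu (2024) take $\gamma=1$, $v_f=40$ m/s, $\rho_m=160$ veh/km, $L=500$ m and $\tau=60$ s. At $\rho^\star=120$ veh/km, the speeds are $\lambda_1=10$ m/s and $\lambda_2=20$ m/s. Corollary 1 gives $T^\star(\infty)=t_f=75$ s.

**Training range.** Their operators are trained for $\rho^\star\in[90,130]$ veh/km. Corollary 1 covers $\rho^\star\ge320/3$ veh/km. On the whole range, in SI units,

$$L_c=30\,(200-6v^\star-1600/v^\star)<122\text{ m}.$$

Hence no control with small storage beats $t_f$ on their 500 m road.

**Calibrated diagram.** Their NGSIM flow function is an affine function of $y=\rho/\rho_m$ minus $\zeta\sqrt{1+k^2(y-p)^2}$. The parameters are $k=16.53$ and $p=0.28$, and the equilibrium is $y=0.4$. We have

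$$1+\gamma(\rho)=\frac{\rho^2|Q''|}{Q-\rho Q'},$$

which is approximately $0.474$ at the equilibrium. The denominator is increasing. The numerator is decreasing for $y\ge0.4$, because $k^2(y-p)^2>2$ there. Thus $\bar\gamma=0$, and $t_f$ is optimal for every $L$ and $\tau$.

**A road on which $t_f$ is not optimal.** Keep the nominal $v_f$, $\rho_m$, $L$ and $\tau$, but take $\gamma=3$ and $v^\star=22.5$ m/s. Then $\lambda_2=30$ m/s, $L_c=750$ m and $\chi=5/12$. To first order, each stored vehicle saves $5/12$ of a time headway.

## 5. Conclusion

The minimal time of the linearized ARZ model need not be minimal for its entropy solutions. A shock can reach the inlet early and create a platoon through which the next control wave travels faster. Identity (7) limits this gain by the number of vehicles held back. This yields both a lower bound for arbitrary controls and the exact first-order saving for small storage.

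We have not determined $T^\star(\infty)$ when $\lambda_2<\bar\gamma\lambda_1$. In that range we also do not know whether large storage helps on a given road with $L\ge L_c$. A feedback version of the brake-and-release control remains to be found.

## Appendix A. Proof of Lemma 1

Let $\ell$ be the Legendre transform of $S$. It is smooth and convex on the range of $S'$. Put

$$\mathcal L(n,t,b)=bW(n)e^{-t/\tau}+\ell(b),\qquad B=S'(v-w).$$

By (4), $X_n+bX_t\le\mathcal L(n,t,b)$ almost everywhere, with equality for $b=B$. Consider a curve $t(n)$ whose slope stays in a compact subset of the range of $S'$. Apply the inequality to almost every time translate of the curve, and pass to the limit. This gives

$$X(n'',t(n''))-X(n',t(n'))\le\int_{n'}^{n''}\mathcal L(n,t,t')\,dn. \tag{A1}$$

Call the curve *extremal* if equality holds.

**Existence.** Fix an interior point $(\bar n,\bar t)$ and a box around it on which $X_{tt}\le C$. Then $B_t\le C'$ on the box. Let $B^\varepsilon$ be the mollification of $B$ in $t$. Solve

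$$\Phi_n=B^\varepsilon(n,\Phi),\qquad \Phi(\bar n,\theta)=\theta,$$

backward on a short label interval independent of $\varepsilon$. The one-sided bound gives $\Phi_\theta\ge c$.

For almost every $\theta$, the gap in (A1) along $\Phi(\cdot,\theta)$ is at most $C\int|B^\varepsilon-B|\,dn$. Its mean over $|\theta-\bar t|<r$ is therefore at most $Cr^{-1}\|B^\varepsilon-B\|_{L^1}$. Let $\varepsilon\to0$ and then $r\to0$. We obtain curves whose gaps tend to zero and whose endpoints tend to $(\bar n,\bar t)$.

A subsequence converges uniformly, and its slopes converge weakly. By convexity of $\ell$, the limit is extremal. We continue it backward in the same way until it reaches the boundary. Its slope lies in the convex hull of the essential range of $B$, which gives the compactness assertion.

**The characteristic equations.** By (A1), an extremal curve minimizes the integral among nearby curves with the same endpoints. The integral form of the Euler–Lagrange equation shows that $p=w+\ell'(t')$ has a Lipschitz representative, with $p'=-wt'/\tau$. Moreover,

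$$t'=S'(p-w),\qquad \frac{d}{dn}X(n,t(n))=pt'-S(p-w).$$

These are equations (6) with speed $p$.

**The endpoints.** Varying the later endpoint in (A1) gives, for $r$ of either sign,

$$X(n,t(n)+r)-X(n,t(n))\le p(n)r+O(r^2).$$

Hence $p=v(P)$ at every point $P$ of differentiability. In general, $p$ lies between the one-sided speeds of the vehicle. Since $\partial_z\lambda>0$, condition 2 of Definition 1 gives $\dot x\le-c_0$ almost everywhere in the inlet strip. The curve therefore cannot start at the inlet.

Suppose that it starts at an interior point of the initial line. Near that point, $W$ and $X(\cdot,0)$ are $C^1$. Varying the starting point along the line gives the transversality condition $X_n+S(p-w)=0$. Thus $p$ equals the initial speed there. ∎

## Appendix B. Proof of Lemma 3

**Families of characteristics.** Differentiating (6) with respect to a parameter $\theta$ gives

$$(x_\theta-vt_\theta)'=0,\qquad t_\theta'=S''(v-w)\Big(v_\theta+\frac w\tau t_\theta\Big),\qquad v_\theta'=\frac w\tau\Big(\frac{t'}{\tau}t_\theta-t_\theta'\Big).$$

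Let $\varepsilon=\sup|w|/\tau$. Suppose that the labels range over a bounded interval, that $v-w$ stays in a compact subset of the range of $V$, and that $\tau$ is bounded below. For small $\varepsilon$, Gronwall's inequality gives two facts.

- If $(t_\theta,v_\theta)$ starts at $(1,0)$, then $t_\theta=1+O(\varepsilon)$, in either direction of $n$.
- If it starts at $(0,1)$ at $n_b$, then $v_\theta=1+O(\varepsilon)$, and $t_\theta$ is comparable to $n-n_b$.

The first fact applies to the slow and final families, and the second to the fan. All three start with $x_\theta=vt_\theta$. Thus $X(n,t(n,\theta))=x(n,\theta)$ defines a solution of (4). Its speed $X_t=v$ is locally Lipschitz away from the centre of the fan. We verify the hypotheses on $\varepsilon$ and on the labels below.

**The shock.** First take $\delta=0$. Then $w=0$ for $n\le n_s$, and characteristics are straight. In both regimes, $X^1-X^0=-d$ decreases strictly in $t$ as long as the speed of $X^1$ is below $v^\star$. In regime (a), it equals $-(v^\star-v_0)t_0<0$ on the characteristic with speed $v^\star$. In regime (b), only the slow family is involved, and the difference is affine.

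There is therefore a unique transversal zero $t=\sigma(n)$ at which the speed $v$ of $X^1$ is below $v^\star$. It satisfies

$$0<\sigma'=\frac{S(v^\star)-S(v)}{v^\star-v}\le S'(v^\star)<\frac1{q^\star}.$$

The shock starts at $(L,0)$, moves upstream, avoids the centre of the fan, and meets the inlet $t=n/q^\star$ transversally. For small $\delta$, both $X^0$ and $X^1$ change little in $C^1$ near this compact curve. The implicit function theorem preserves these properties.

**The inlet.** Let a Lipschitz parameter $\theta$ run through the slow family and then the fan. For $n\ge n_s$, set

$$t(n,\theta(n))=n/q^\star,\qquad W(n)=e^{n/(q^\star\tau)}\,h\big(v(n,\theta(n))\big). \tag{B1}$$

Equations (6) and (B1) form an ordinary differential equation in $n$, with values in the Banach space of Lipschitz functions of $\theta$. Its right side is locally Lipschitz as long as $t_\theta$ is bounded below near $\theta(n)$. This holds initially, since in regime (b) the point $\theta(n_s)$ lies strictly inside the slow family.

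While the inlet speed is at most $v^\star$, we have $W\ge0$. We also have $t'=1/(\rho\Lambda)<1/q^\star$ at the inlet, so $\theta(n)$ increases. Moreover,

$$\frac d{dn}X(n,n/q^\star)=-S(v-w)+\frac v{q^\star}=0 .$$

Thus vehicles enter at $x=0$ with flow $q^\star$. We may discard the characteristics whose parameter is below a small neighbourhood of $\theta(n_s)$.

**Bounds in regime (a).** For $\delta=0$, consider the characteristic that meets the shock at the inlet. It carries a constant state and lasts at least a time $c$. Its lag falls from at most $v^\star t_0$ to zero. By (7), $D\le Ct_0$, so $z=O(\sqrt{t_0})$.

This characteristic therefore belongs to the fan, and $n_s/q^\star=T_2+O(\sqrt{t_0})$. Both conclusions persist for small $\delta$.

Later inlet characteristics are launched with higher speeds. Hence, on a bounded label interval,

$$0\le W(n)\le C\,|z(n,\theta(n))|\le C\sqrt{t_0}+C\int_{n_s}^nW .$$

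Gronwall's inequality gives $W\le C\sqrt{t_0}$. Thus $\varepsilon$ is small, and $v-w$ stays near $v^\star$ for $n>n_s$.

**Bounds in regime (b).** Suppose that $W\le h(v_0)+1$ on a bounded label interval. Then speeds change by $O(1/\tau)$ along characteristics. The inlet speed is at least $v_0-O(1/\tau)$, and (B1) improves the assumed bound to $W\le h(v_0)+O(1/\tau)$. Thus $\varepsilon=O(1/\tau)$, and $v-w$ stays between $V(q^\star/v_0)-O(1/\tau)$ and $v^\star+e+O(1/\tau)$.

**Termination.** Fix $e$ small. Under the preceding bounds, the last member of the fan has $z>0$ and $\dot x\le-\lambda_2/2$. Until $\theta(n)$ reaches it, this member meets vehicle $n$ at a position $x>0$ and a time later than $n/q^\star$. Therefore

$$n/q^\star\le t_0+2X^1(n_b,t_0)/\lambda_2 .$$

This gives a label interval that is bounded independently of small $t_0$ in regime (a), and of large $\tau$ in regime (b). On that interval the bounds above prevent any breakdown of the differential equation. The inlet speed must reach $v^\star$ before $\theta(n)$ reaches the last member of the fan. It cannot do so on the slow family. This defines $n_1$ and $\Gamma$.

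**Admissibility.** By uniqueness for (6), the first member of the final family is $\Gamma$. That family fills the region after $\Gamma$ for $n_b\le n\le n_1$, and it joins both neighbouring pieces with continuous speed. Vehicles with $n<n_b$ have left the road by time $t_0$.

The resulting $X$ is Lipschitz and solves (4) almost everywhere. It therefore defines a piecewise continuous weak solution of (1)–(2). Inside the road, the speed of a vehicle is locally Lipschitz except for one downward jump. The centre of the fan lies at or beyond the outlet. Thus condition 3 of Definition 1 holds.

All retained characteristics have $z\le C\varepsilon$, and their speed is at least $v_0/2$. Together with $w\ge-C\delta$, the bounds above give $\lambda\le-\lambda_2/2$ on the road. In regime (a), $V(\rho)=v-w>0$, so $\rho<\rho_m$.

From time $t_1+T_1$ on, the road contains only vehicles with $n\ge n_1$, and these are at equilibrium. ∎
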